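# Iterative Projections for Phase Retrieval: A Short Proof of the Large Systems Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Gu and Lu found that two order parameters of the online Kaczmarz algorithm for phase retrieval follow a pair of ordinary differential equations (ODEs) as the dimension $N$ grows. We give a short, self-contained proof. It rests on one inequality: the squared distance to the ODE solution, plus $1/N$, grows in conditional mean by a factor of at most $1+\mathcal O(1/N)$ per step. This holds at every state of the algorithm, although the state space is unbounded and the drift is not Lipschitz. Hence no localization or martingale decomposition is needed, and the original statement follows from Markov's inequality. We also obtain an explicit error bound and convergence that is uniform over all time.**

## I. Introduction

Real *phase retrieval* asks for a signal $\boldsymbol x^*\in\mathbb R^N$, up to sign, given the magnitudes

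$$y_k=|\boldsymbol a_k^T\boldsymbol x^*|,\qquad k=1,2,\ldots \tag{1}$$

The Kaczmarz method for this problem [1], [2] enforces these equations one at a time. Li, Gu and Lu [1] studied it with a fresh Gaussian vector $\boldsymbol a_k$ at each step. Their main result [1, Proposition 2] says that the squared norm of the estimate and its inner product with $\boldsymbol x^*$ converge, on the time scale $k/N$, to the solution of two ODEs. They gave an informal derivation and postponed the proof.

Local convergence of the algorithm was later proved by Tan and Vershynin [3] and by Jeong and Güntürk [4]. In their work on arbitrary initialization, Tan and Vershynin [5, Section 2] computed the exact drift of the two parameters, but used the ODE limit only as a guide. ODE limits of Markov processes go back to Kurtz [6], and general scaling limits for online learning are developed in [7]–[9].

The shortest earlier route to the result that we know combines the drift formula with the argument of Darling and Norris [10, Theorem 4.1], adapted to discrete time. Warnke [11] gives a similar argument for bounded increments. One chooses a region around the ODE trajectory in which the drift is Lipschitz and the noise is controlled, and stops the process when it leaves. One then splits off a martingale, bounds its maximum, applies Gronwall's lemma along each path, and deduces that the process probably never left. Armbruster's mean-square proof [12] avoids these steps. However, it assumes a bounded state space and a Lipschitz drift with bounded second derivatives, and all three assumptions fail here.

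Our contribution is to replace those steps with one algebraic identity and the expansion of a square. The drift is singular where the estimate vanishes. But we only ever compare a state of the algorithm with a point of the ODE trajectory, and for such pairs the Cauchy–Schwarz inequality gives a Lipschitz bound, *however far apart the two points are*. The random state therefore never has to be confined.

The ingredients have precedents. The drift formula, which we rederive, is that of [1], [5]. Treating a squared error as an almost supermartingale is classical in stochastic approximation [13]. Requiring regularity of only one of the two objects being compared is the idea behind weak–strong stability [14].

Section II recalls the algorithm. Section III contains the proof, which is complete at the end of Section III-C, and then an extension to unbounded time. As in [1], the measurements are real and noiseless.

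## II. The Iterative Projection Algorithm

Let $N\ge2$, and let $\boldsymbol a_1,\boldsymbol a_2,\ldots$ be independent $\mathcal N(\boldsymbol 0,\boldsymbol I_N)$ vectors. The norm $\|\boldsymbol x^*\|>0$ does not depend on $N$. From a deterministic $\boldsymbol x_0\ne\boldsymbol 0$, the algorithm computes

$$\boldsymbol x_{k+1}=\boldsymbol x_k+\frac{y_{k+1}\operatorname{sgn}(\boldsymbol a_{k+1}^T\boldsymbol x_k)-\boldsymbol a_{k+1}^T\boldsymbol x_k}{\|\boldsymbol a_{k+1}\|^2}\,\boldsymbol a_{k+1}. \tag{2}$$

Only the direction $\boldsymbol w=\boldsymbol a_{k+1}/\|\boldsymbol a_{k+1}\|$ matters. It is uniform on the unit sphere and independent of the past. With $u=\boldsymbol w^T\boldsymbol x^*$ and $v=\boldsymbol w^T\boldsymbol x_k$, the update reads

$$\boldsymbol x_{k+1}=\boldsymbol x_k+(|u|\operatorname{sgn}v-v)\,\boldsymbol w. \tag{3}$$

A step thus replaces the component $v$ along $\boldsymbol w$ by $|u|\operatorname{sgn}v$. If $\boldsymbol x_k\neq\boldsymbol 0$, then $uv\ne0$ almost surely. By induction, almost surely no iterate vanishes, and the value of $\operatorname{sgn}0$ is irrelevant.

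## III. Analysis in the Large Systems Limit

### A. Order Parameters and the Limiting Equations

The order parameters of [1] are

$$b_k=\|\boldsymbol x_k\|^2,\qquad c_k=\boldsymbol x_k^T\boldsymbol x^*,\qquad Z_k=(b_k,c_k).$$

They determine the squared error $\min_\pm\|\boldsymbol x_k\pm\boldsymbol x^*\|^2=\|\boldsymbol x^*\|^2+b_k-2|c_k|$. The limiting equations are

$$b'=\|\boldsymbol x^*\|^2-b,\qquad c'=\|\boldsymbol x^*\|^2-c-\frac{\|\boldsymbol x^*\|^2}{\pi}\,\psi\Big(\frac{c}{\|\boldsymbol x^*\|\sqrt b}\Big), \tag{4}$$

where

$$\psi(\cos\theta)=2\theta-\sin2\theta=4\int_0^\theta\sin^2\varphi\,\mathrm d\varphi,\qquad 0\le\theta\le\pi. \tag{5}$$

Dividing $\boldsymbol x^*$ and all $\boldsymbol x_k$ by $\|\boldsymbol x^*\|$, and $b,c$ by $\|\boldsymbol x^*\|^2$, preserves (2) and (4). We therefore take $\|\boldsymbol x^*\|=1$, so that $c_k^2\le b_k$.

Put $g=1-\psi/\pi$. By (5),

$$g(0)=0,\qquad g(\pm1)=\pm1,\qquad g'(\rho)=\tfrac4\pi\sqrt{1-\rho^2}. \tag{6}$$

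Set $g(\rho)=\operatorname{sgn}\rho$ for $|\rho|>1$; we will see that the solution never uses these values. Then $|g|\le1$ and $g$ is $(4/\pi)$-Lipschitz on $\mathbb R$. With $z=(b,c)$, the system (4) becomes

$$z'=F(z),\qquad F(b,c)=\big(1-b,\;g(c/\sqrt b)-c\big). \tag{7}$$

Fix an initial value with $b(0)>0$ and $c(0)^2\le b(0)$, and let

$$\lambda=\max\{b(0),1/b(0)\}\ge1.$$

The first equation gives $b(t)=1+(b(0)-1)e^{-t}\in[1/\lambda,\lambda]$. The second is then globally Lipschitz in $c$, so it has a unique solution on $[0,\infty)$. Since $|c'+c|\le1$, we have $|c(t)|\le\max\{|c(0)|,1\}\le\lambda$. Hence

$$1/\lambda\le b(t)\le\lambda,\qquad \|z'(t)\|\le3\lambda\qquad(t\ge0). \tag{8}$$

### B. The Moments of One Step

Write $h=1/N$, and let $\mathbb E_k$ denote expectation given $\boldsymbol a_1,\ldots,\boldsymbol a_k$.

*Proposition 1:* For all $N\ge2$ and $k\ge0$,

$$\mathbb E_k[Z_{k+1}-Z_k]=hF(Z_k),\qquad \mathbb E_k\|Z_{k+1}-Z_k\|^2\le6h^2(1+b_k^2). \tag{9}$$

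*Proof:* By (3), almost surely

$$\begin{aligned}b_{k+1}-b_k&=u^2-v^2,\\ c_{k+1}-c_k&=u(|u|-|v|)\operatorname{sgn}v=u^2-uv-2u^2\mathbf 1_{\{uv<0\}}.\end{aligned} \tag{10}$$

The length of a standard Gaussian vector is independent of its direction, and has second and fourth moments $N$ and $N(N+2)$. Dividing the Gaussian moments by these gives

$$\mathbb E_ku^2=h,\quad \mathbb E_kuv=hc_k,\quad \mathbb E_kv^2=hb_k,\quad \mathbb E_k[u^4+v^4]\le3h^2(1+b_k^2).$$

Both increments in (10) are at most $|u^2-v^2|$ in absolute value. So $\|Z_{k+1}-Z_k\|^2\le2(u^4+v^4)$, which proves the second claim.

For the first claim, only the indicator term remains. Let $\theta=\arccos(c_k/\sqrt{b_k})$. In a plane containing $\boldsymbol x^*$ and $\boldsymbol x_k$, choose orthonormal coordinates with $\boldsymbol x^*=(0,1)$ and $\boldsymbol x_k=\sqrt{b_k}(-\sin\theta,\cos\theta)$. The projection of $\boldsymbol w$ onto this plane is $r(\cos\varphi,\sin\varphi)$, where $\varphi$ is uniform and independent of $r$, and $\mathbb E_kr^2=2h$. Thus

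$$u=r\sin\varphi,\qquad v=r\sqrt{b_k}\,\sin(\varphi-\theta). \tag{11}$$

The signs differ exactly when $\varphi\bmod\pi$ lies in $(0,\theta)$. Therefore

$$\mathbb E_k\big[2u^2\mathbf 1_{\{uv<0\}}\big]=\frac{4h}{\pi}\int_0^\theta\sin^2\varphi\,\mathrm d\varphi=\frac h\pi\,\psi(\cos\theta),$$

as required. ∎

*Remark 1:* By (10) and (11), $Z_{k+1}$ is a function of $Z_k$ and of the pair $(r,\varphi)$, whose conditional law does not depend on the past. This recovers the Markov property in [1, Proposition 1]. We will not need it.

### C. Convergence to the ODE

*Proposition 2:* Let $z(t)$ solve (7), with $b(0)>0$ and $c(0)^2\le b(0)$. Put $e_k=Z_k-z(k/N)$ and $K=78\lambda^2$. For all $N\ge2$ and $T,\varepsilon>0$,

$$\max_{k\le TN}\mathbb E\|e_k\|^2\le e^{KT}\Big(\|e_0\|^2+\frac1N\Big), \tag{12}$$

$$\mathbb P\Big(\max_{k\le TN}\|e_k\|\ge\varepsilon\Big)\le\frac{e^{KT}}{\varepsilon^2}\Big(\|e_0\|^2+\frac1N\Big). \tag{13}$$

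In particular, if $Z_0\to z(0)$ as $N\to\infty$, then $Z_{\lfloor tN\rfloor}\to z(t)$ in probability, uniformly on bounded time intervals. Moreover, $c(t)^2\le b(t)$ for all $t$, so $z$ solves (4) as written.

*Remark 2:* This contains [1, Proposition 2], whose hypotheses are $Z_0\to z(0)$ and $c(0)\ne0$. Indeed, they imply $b(0)\ge c(0)^2>0$, and hence $\boldsymbol x_0\ne\boldsymbol 0$ for large $N$.

*Proof:* We first show that, for all $k$ and $t$,

$$\|F(Z_k)-F(z(t))\|\le3\lambda\,\|Z_k-z(t)\|. \tag{14}$$

Write $z(t)=(b,c)$ and $\rho=c_k/\sqrt{b_k}$. Then

$$\rho-\frac c{\sqrt b}=\frac{c_k-c}{\sqrt b}+\rho\,\frac{b-b_k}{b+\sqrt{b\,b_k}}. \tag{15}$$

Here $|\rho|\le1$ by Cauchy–Schwarz, and both denominators on the right are at least $1/\lambda$ by (8). So (15) is at most $\sqrt2\lambda\|Z_k-z(t)\|$ in absolute value. Since $g$ is $(4/\pi)$-Lipschitz and $1+4\sqrt2\lambda/\pi\le3\lambda$, we obtain (14).

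Now set

$$V_k=\|e_k\|^2+h,\qquad \xi=e_{k+1}-e_k=Z_{k+1}-Z_k-\int_{kh}^{(k+1)h}F(z(t))\,\mathrm dt.$$

On the interval of integration, $\|Z_k-z(t)\|\le\|e_k\|+3\lambda h\le4\lambda\sqrt{V_k}$ by (8). Hence (9) and (14) give

$$\|\mathbb E_k\xi\|=\Big\|\int_{kh}^{(k+1)h}\big[F(Z_k)-F(z(t))\big]\mathrm dt\Big\|\le12\lambda^2h\sqrt{V_k}.$$

Using (8), (9) and $b_k^2\le2\lambda^2+2\|e_k\|^2$, we also have

$$\mathbb E_k\|\xi\|^2\le12h^2(1+b_k^2)+18\lambda^2h^2\le54\lambda^2h^2(1+\|e_k\|^2)\le54\lambda^2hV_k.$$

Expanding the square yields the main inequality:

$$\boxed{\;\mathbb E_kV_{k+1}=V_k+2\langle e_k,\mathbb E_k\xi\rangle+\mathbb E_k\|\xi\|^2\le(1+Kh)\,V_k.\;} \tag{16}$$

Taking expectations gives $\mathbb EV_k\le(1+Kh)^kV_0$, and hence (12). Since $\|z(t)-z(\lfloor tN\rfloor h)\|\le3\lambda h$, Markov's inequality gives convergence in probability at each $t$ whenever $Z_0\to z(0)$. Such initial vectors exist for every admissible $z(0)$, and the constraint $c_k^2\le b_k$ passes to the limit (as in [11, Lemma 13]). Thus $c(t)^2\le b(t)$. This completes the proof of the statement in [1].

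For uniformity, we use Ville's inequality [15]: a nonnegative supermartingale $(W_k)$ satisfies $\mathbb P(\sup_kW_k\ge a)\le\mathbb EW_0/a$ for every $a>0$. By (16), it applies to $W_k=(1+Kh)^{-k}V_k$. The choice $a=e^{-KT}\varepsilon^2$ gives (13). ∎

*Remark 3:* It is essential in (14) that one of the points lies on the trajectory. The states $(b,\sqrt b)$ and $(b,-\sqrt b)$ approach each other as $b\to0$, while the distance between their drifts tends to $2$.

*Remark 4:* The convergence also holds for a random $\boldsymbol x_0$ that is independent of the measurement vectors, provided $Z_0\to z(0)$ in probability. Condition on $\boldsymbol x_0$, cap the right side of (13) at $1$, and use bounded convergence. The event $\boldsymbol x_0=\boldsymbol 0$ has vanishing probability.

### D. Uniformity over All Time

The proof above did not need $c(0)\ne0$. That hypothesis gives a stronger conclusion, once Proposition 2 is combined with the local supermartingale argument of [3], [4].

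*Proposition 3:* If $Z_0\to z(0)$ and $c(0)\ne0$, then $\sup_{t\ge0}\|Z_{\lfloor tN\rfloor}-z(t)\|\to0$ in probability.

*Proof:* Since $g$ is odd, we may replace $\boldsymbol x^*$ by $-\boldsymbol x^*$ if necessary and assume $c(0)>0$. Then $c(t)>0$ for all $t$, by uniqueness. By (6), $g$ is strictly concave on $[0,1]$, so $g(\rho)\ge\rho$ there, with equality only at the endpoints. Consequently $c'\ge(b^{-1/2}-1)c$, and

$$c(t)\exp\Big(\int_0^t\big(1-b(s)^{-1/2}\big)\mathrm ds\Big)$$

is nondecreasing. The integral converges as $t\to\infty$, and $c(t)\le\sqrt{b(t)}\to1$. So $c(t)$ has a limit $\ell\in(0,1]$. Equation (7) forces $g(\ell)=\ell$, and therefore $z(t)\to(1,1)$.

Let $D_k=\|\boldsymbol x_k-\boldsymbol x^*\|^2=1+b_k-2c_k$. With $\theta$ as in Proposition 1,

$$\mathbb E_kD_{k+1}-D_k=h\Big(\frac2\pi\psi(\cos\theta)-D_k\Big).$$

If $D_k\le1/9$, then $\theta$ is acute and $\sin^2\theta\le D_k$, so $\theta<\pi/8$. In that case (5) gives $\psi(\cos\theta)\le4\theta\sin^2\theta\le\pi D_k/2$, and the drift is nonpositive. It follows that $\min\{D_k,1/9\}$ is a supermartingale. For an integer $T$ and $0<\delta<1/9$, Ville's inequality and Proposition 2 give

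$$\limsup_{N\to\infty}\mathbb P\Big(\sup_{k\ge TN}D_k>\delta\Big)\le\frac{1+b(T)-2c(T)}{\delta}. \tag{17}$$

Note that $D_k\le\delta$ implies $\|Z_k-(1,1)\|\le4\sqrt\delta$. Take $T$ so large that $\|z(t)-(1,1)\|\le\sqrt\delta$ for $t\ge T$. Since Proposition 2 covers $[0,T]$, the right side of (17) also bounds

$$\limsup_{N\to\infty}\mathbb P\Big(\sup_{t\ge0}\|Z_{\lfloor tN\rfloor}-z(t)\|>5\sqrt\delta\Big).$$

Letting $T\to\infty$ shows that this is zero for every $\delta\in(0,1/9)$. ∎

## IV. Conclusions

The ODE limit of Li, Gu and Lu follows from the two moments in (9), the identity (15), and the recursion (16). The identity moves the required lower bound on the norm from the random iterate to the ODE solution, where it is explicit, and so removes the need for localization. When the initial values agree, the same recursion gives an error of order $N^{-1/2}$ in probability on bounded time intervals. Under the original hypothesis $c(0)\ne0$, the convergence is uniform on the whole time axis.
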